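# Exact Gaussian Privacy for Fresh Linear Sketches from Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The federated learning method DPSFL clips a gradient to norm $C$, compresses it with a count sketch, and adds Gaussian noise. Its calibration covers a change in one coordinate, but a client can change all $d$ of them. We ask which noise a public linear sketch with $M$ counters needs in order to hide any change of norm at most $C$. We measure the noise variance left after unbiased linear decoding, relative to the uncompressed Gaussian mechanism.

Under zero-concentrated differential privacy (zCDP), Gaussian noise forces this ratio to be at least $d/M$, for every random sketch. Other noise removes the loss, provided the sketch is drawn independently of the gradient. A fully random count sketch with $m$ columns and *sorted-$\ell_1$ noise* has every $(\epsilon,\delta)$ and Rényi guarantee of the Gaussian mechanism, at ratio $1+O(\log\log m/m)$. A Gaussian matrix with spherical Laplace noise has the same guarantees at ratio exactly $1+1/M$.

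This last overhead is asymptotically optimal. If the Rényi guarantee is required at all input distances, every linear sketch with additive noise has ratio at least $1+(1-o(1))/M$ as $d/M\to\infty$. Under ordinary $\rho$-zCDP, the same bound holds for log-concave noise with $M$ and $\rho$ fixed.

## 1 Introduction

In federated learning (FL), clients train a shared model by sending gradients to a server. The messages should be **short**, and they should be **private**. Linear sketches shorten them while allowing the server to add them up, and differential privacy (DP) is usually obtained by adding Gaussian noise.

DPSFL (Zhang, Xie, and Yin 2024) combines the two in a particular order. A client clips its gradient to norm $C$, applies a count sketch with $l$ rows and $m$ columns, and adds Gaussian noise of standard deviation $\sigma=C\sqrt{l/(2\rho)}$. This is the usual $\rho$-zCDP calibration for inputs that differ in a single coordinate, which is the adjacency in that paper's Definition 4. Removing a client, however, changes the whole gradient. Coordinates then collide, and the sketch can move by much more than $C\sqrt l$. This leads to our question.

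> *If a gradient is clipped before it is sketched, which noise should be added to the sketch, and how much?*

**Challenge 1: Hiding collisions from a server that knows the hash functions.** Large collisions are rare, but the privacy loss of Gaussian noise is quadratic in their size, and high Rényi orders detect them. We show that no random sketch avoids this: the noise variance must grow by the compression ratio. **Solution:** We use noise whose log-density has, at almost every point, a gradient that lists discretized Gaussian quantiles. Hashing a coordinate selects a random entry of this list with a random sign. The total effect of all coordinates is then dominated by a Gaussian.

**Challenge 2: Determining the unavoidable cost.** The Cramér–Rao inequality shows only that a sketch needs as much noise as the Gaussian mechanism. A sharper bound must cover arbitrary matrices, and noise that depends on the matrix. **Solution:** We show that in high dimension privacy nearly forces a pointwise bound on the score. We then prove a refinement of the Cramér–Rao inequality for such scores.

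**Our main contributions:**

- We prove that Gaussian noise costs a factor $d/M$ under zCDP. For whole-gradient changes and fully random hashes, the exact zCDP parameter of a DPSFL message is $d\rho$ (Theorem 1).
- We propose **SortedSketch**, which keeps the clipping, the count sketch and the scale $\sigma$ of DPSFL. With fresh, fully random hashes it is $\sqrt{2\rho}$-Gaussian DP, hence $\rho$-zCDP, for whole-gradient changes and all $d,l,m$. Its noise variance is $\sigma^2(1+O(\log\log m/m))$ (Theorems 2 and 3).
- We propose **SphericalSketch**, a fresh Gaussian projection with the same privacy and variance overhead $1/M$. We prove a matching asymptotic lower bound for linear sketches with additive noise and unbiased linear decoding. It assumes either a guarantee at all distances and $d/M\to\infty$, or log-concave noise and $d\to\infty$ with $M,\rho$ fixed (Theorems 4 and 5).

## 2 Related work

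### 2.1 Differentially Private Sketches

**One-coordinate changes.** Pagh and Thorup (2022) and Zhao et al. (2022) analyze the count sketch (Charikar, Chen, and Farach-Colton 2004) with Gaussian noise. DPSFL uses this mechanism inside FetchSGD (Rothchild et al. 2020).

**Whole-vector changes.** Chen et al. (2022) clip a second time after sketching, at $1.1C$. This gives a Rényi guarantee, but the encoder becomes nonlinear and biased. Another approach charges the failure of the Johnson–Lindenstrauss property to $\delta$, as in the first analysis of Li, Chen, and Banerjee (2025). This works well for large sketches and moderate $\delta$, but it gives no zCDP guarantee. Nikolov (2023) adds $K$-norm noise after a public projection and calibrates it to the projected worst-case sensitivity.

**Hidden sketches.** The Rényi analyses of Li, Chen, and Banerjee (2025) and Lev et al. (2025) average over a matrix that is not part of the output. Our adversary sees the matrix, as a decoding server does.

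**In summary**, these approaches give up linearity, give up zCDP, pay the worst-case sensitivity, or hide the matrix. We are not aware of an earlier mechanism for $\ell_2$-bounded changes that avoids all four.

### 2.2 Non-Gaussian Noise

Both of our noise laws are $K$-norm distributions (Hardt and Talwar 2010). The sorted-$\ell_1$ norm with Gaussian quantile weights comes from SLOPE regression (Bogdan et al. 2015), and its density has been used as a prior (Sepehri 2016).

The closest privacy result is the central limit theorem of Dong, Su, and Zhang (2021). They show that certain log-concave noises, spherical Laplace among them, are approximately Gaussian DP in most directions as the dimension grows. They also compare noises by the Cramér–Rao inequality, and the factor $1+1/M$ appears in their calculation for spherical Laplace noise. As they point out, their limit theorem is not a privacy guarantee. Wei, Bienstock, and Polychroniadou (2026) study the asymptotic optimality of Gaussian noise without compression.

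Our privacy proof integrates a differential inequality for the probability of an event. We take this idea from Bakry and Ledoux (1996) and from randomized smoothing (Yang et al. 2020). Koufogiannis, Han, and Pappas (2015) show that spherical Laplace noise minimizes the trace of the covariance among log-Lipschitz densities. Lemma 6 strengthens this from the arithmetic mean of the eigenvalues to their harmonic mean.

**In summary**, the noise families and the differential method are known. We add exact guarantees for sketches of every size, and a lower bound over all linear sketches.

## 3 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, and $G$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$. We write $X\le_{cx}X'$ if $\mathbb Ef(X)\le\mathbb Ef(X')$ for all convex $f$. This order is preserved by scalar multiplication and by independent sums.

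### 3.1 Noisy Linear Sketches

**Definition 1.** A *noisy linear sketch* draws a public seed $\omega$ independently of its input $g\in\mathbb R^d$. The seed determines an encoder $A\in\mathbb R^{M\times d}$, a decoder $B\in\mathbb R^{d\times M}$, and the law of a noise vector $Z\in\mathbb R^M$. We require $\mathbb E[BA]=I_d$. Given $\omega$, the noise has mean zero and a finite covariance $\Sigma$. The output is $(\omega,Ag+Z)$, and its law is $P_g$.

The estimate $B(Ag+Z)$ is unbiased, with mean squared error $\mathbb E\|BAg-g\|^2+\mathbb E\|BZ\|^2$. The first term is the usual compression error. We study the second, which is the cost of privacy. We write $\mathbb E_\omega$ for expectation given the seed.

### 3.2 Differential Privacy

Inputs are *adjacent* if $\|g-g'\|\le C$. This covers replacing a clipped gradient by zero, and adding one example to a sum of clipped per-example gradients. To cover replacing one clipped gradient by another, use $2C$ in place of $C$. Put $\mu=\sqrt{2\rho}/C$.

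**Definition 2.** A noisy linear sketch satisfies:

- **$\rho$-zCDP** (Bun and Steinke 2016) if $D_\alpha(P_g\|P_{g'})\le\alpha\rho$ for all adjacent $g,g'$ and all $\alpha>1$, where $D_\alpha$ is the Rényi divergence;
- **scale-free zCDP** if $D_\alpha(P_g\|P_{g'})\le\alpha\mu^2\|g-g'\|^2/2$ for all $g,g'$ and all $\alpha>1$;
- **scale-free Gaussian DP (GDP)** if, for all $g,g'$ and all events $\mathcal O$,
$$\Phi^{-1}(P_g(\mathcal O))\le\Phi^{-1}(P_{g'}(\mathcal O))+\mu\|g-g'\|.$$

The Gaussian mechanism $g+\mathcal N(0,\mu^{-2}I_d)$ satisfies all three. By Blackwell's theorem, the third condition makes $(P_g,P_{g'})$ a post-processing of the pair $(\mathcal N(\mu\|g-g'\|,1),\mathcal N(0,1))$; see Dong, Roth, and Su (2022). It therefore implies the other two conditions, and every $(\epsilon,\delta)$ guarantee of the Gaussian mechanism.

**Definition 3.** The *noise ratio* is $\mathrm{NR}=\mu^2\,\mathbb E\|BZ\|^2/d$. It equals $1$ for the Gaussian mechanism.

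### 3.3 Count Sketch

Row $j\in[l]$ has hash functions $h_j:[d]\to[m]$ and $\xi_j:[d]\to\{\pm1\}$, and
$$(Sg)[j,k]=\sum_{i:\,h_j(i)=k}\xi_j(i)g_i .$$
The sketch is *fully random* if all values $h_j(i)$ and $\xi_j(i)$ are independent and uniform. It fits Definition 1 with $M=lm$, $A=S$ and $B=S^\top/l$. DPSFL adds independent $\mathcal N(0,\sigma^2)$ noise to the counters, where $\sigma=C\sqrt{l/(2\rho)}=\sqrt l/\mu$.

## 4 Count Sketch with Sorted-$\ell_1$ Noise (SortedSketch)

### 4.1 The Cost of Gaussian Noise

**Smoothing.** In every lower bound we first add independent $\mathcal N(0,s^2(1+\|B\|_F^2)^{-1}I_M)$ noise, and we let $s\to0$ at the end. This is post-processing. It preserves Gaussianity and log-concavity, and it increases $\mathbb E\|BZ\|^2$ by at most $s^2$. We may therefore assume that, given $\omega$, the matrix $\Sigma$ is invertible and $Z$ has a smooth positive density.

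**Lemma 1.** Let $J=A^\top\Sigma^{-1}A$. Then $\mathrm{NR}\ge\mu^2d/\mathbb E\operatorname{tr}J$.

*Proof.* By Cauchy–Schwarz,
$$d=\mathbb E\operatorname{tr}\big(B\Sigma^{1/2}\,\Sigma^{-1/2}A\big)\le\big(\mathbb E\|BZ\|^2\big)^{1/2}\big(\mathbb E\operatorname{tr}J\big)^{1/2}.\qquad\square$$

**Theorem 1.** A noisy linear sketch has $\mathrm{NR}\ge d/M$ in each of the following cases:

1. the noise is Gaussian given the seed, and the sketch is $\rho$-zCDP;
2. the noise is arbitrary, and scale-free zCDP holds conditionally on almost every seed.

Moreover, for a DPSFL message with a fully random sketch and the adjacency of Section 3.2, the smallest valid zCDP parameter is $d\rho$.

*Proof.* In both cases we show that $J\preceq\mu^2I$ almost surely. Since $J$ has rank at most $M$, Lemma 1 then gives the bound.

In case 1, let $\|v\|=C$. Then
$$e^{(\alpha-1)D_\alpha(P_v\|P_0)}=\mathbb E\,e^{\alpha(\alpha-1)v^\top Jv/2}\le e^{\alpha(\alpha-1)\rho}.\tag{1}$$
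Letting $\alpha\to\infty$ gives $v^\top Jv\le2\rho$ almost surely. Apply this to a countable dense subset of the sphere of radius $C$.

In case 2, fix the seed. The statistic $y\mapsto\langle\Sigma^{-1}Av,y\rangle$ has mean $0$ and variance $v^\top Jv$ on input $0$, and mean $v^\top Jv$ on input $v$. By Cauchy–Schwarz, $v^\top Jv$ is at most the $\chi^2$-divergence, which is at most $e^{\mu^2\|v\|^2}-1$. Let $v\to0$ along rays.

For DPSFL, the identity in (1) shows that the best parameter is $\sup_{\|v\|\le C}\operatorname{ess\,sup}\|Sv\|^2/(2\sigma^2)$. We always have $\|Sv\|^2\le l\|v\|_1^2\le ldC^2$. For $v=(C/\sqrt d)(1,\dots,1)$, equality holds when every row sends all coordinates to one counter with one sign. This event has positive probability. $\square$

For $M\le d$, the bound $d/M$ is attained by releasing $M$ random coordinates with Gaussian noise. To do better under scale-free zCDP, a mechanism must change the noise *and* use the randomness of the seed.

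### 4.2 The Framework of SortedSketch

For $0<x<2m$, define
$$q(x)=\Phi^{-1}\Big(1-\frac{x}{2m}\Big),\qquad \Lambda(x)=\int_0^xq(y)\,dy=2m\,\varphi(q(x)).$$
Set $\Lambda(0)=\Lambda(2m)=0$ and $\lambda_k=\Lambda(k)-\Lambda(k-1)$. Then $\lambda_1>\dots>\lambda_m>0$. If the real line is cut into $2m$ intervals of equal Gaussian probability, the conditional means of $G$ on these intervals are $\pm\lambda_1,\dots,\pm\lambda_m$.

**Definition 4.** *Sorted-$\ell_1$ noise* on $\mathbb R^m$ has density proportional to $e^{-\|z\|_\lambda}$, where
$$\|z\|_\lambda=\sum_{k=1}^m\lambda_k|z|_{(k)}$$
and $|z|_{(1)}\ge\dots\ge|z|_{(m)}$ are the ordered magnitudes of the coordinates.

**Client-side (Algorithm 1).** The client clips and sketches as in DPSFL, then adds one independent noise vector to each row.

> **Algorithm 1: SortedSketch (Client)**
>
> 1. Compute the gradient and clip it: $g\leftarrow g/\max(1,\|g\|/C)$.
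> 2. Compute $Sg$, using this round's fully random sketch $S$.
> 3. For each row $j=1,\dots,l$:
>    - draw independent standard exponentials $e_1,\dots,e_m$;
>    - compute the sums $\sum_{k=i}^m e_k/\Lambda(k)$ for $i=1,\dots,m$;
>    - permute them uniformly and attach independent uniform signs, obtaining $z^{(j)}$;
>    - add $\sigma z^{(j)}$ to row $j$.
> 4. Send the noisy sketch.

This sampler is exact and uses $O(m)$ operations per row. Indeed, with $|z|_{(m+1)}=0$, summation by parts gives
$$\|z\|_\lambda=\sum_{k=1}^m\Lambda(k)\big(|z|_{(k)}-|z|_{(k+1)}\big).$$
The map from ordered magnitudes to gaps has Jacobian one. Hence the gaps are independent exponentials with rates $\Lambda(k)$.

**Server-side.** The server averages the messages and decodes by the mean or the median over rows. All clients in a round may share $S$, but it must be drawn honestly and independently of their gradients. We therefore redraw it in every round. This differs from DPSFL, which reuses one sketch: any momentum or error vector must now be stored after decoding.

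### 4.3 Privacy Analysis

We first reduce privacy to a property of the score.

**Lemma 2.** Let $Z$ be independent of the seed, with density $p=e^{-W}$ for a Lipschitz function $W$, and let $\mathbb E\|A\|_F<\infty$. Suppose that
$$\langle\nabla W(Z),Av\rangle\le_{cx}\mu G\qquad\text{for every unit vector }v.$$
Then the sketch satisfies scale-free GDP.

*Proof.* Fix $g$, a unit vector $v$ and an event $\mathcal O$. Put $F(s)=P_{g+sv}(\mathcal O)$. Since $p>0$, all output laws have the same null sets, so we may assume $0<F<1$.

The gradient of $p$ is integrable, so translation of $p$ is continuously differentiable in $L^1$. By dominated convergence over the seed,
$$F'(s)=\mu\,\mathbb E[\chi\,\Xi],$$
where $\Xi=\mu^{-1}\langle\nabla W(Z),Av\rangle$ and $\chi$ is the indicator that $(\omega,A(g+sv)+Z)\in\mathcal O$.

For every real $c$ we have $\chi\Xi\le c\chi+(\Xi-c)_+$. The hypothesis then gives
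$$F'(s)/\mu\le cF(s)+\mathbb E(G-c)_+=cF(s)+\varphi(c)-c\,\Phi(-c).$$
Choosing $c=-\Phi^{-1}(F(s))$ yields $F'\le\mu\,\varphi(\Phi^{-1}(F))$. Thus $(\Phi^{-1}\circ F)'\le\mu$, and integration finishes the proof. $\square$

**Theorem 2.** For all $d,l,m\ge1$, SortedSketch with a fully random sketch independent of its input satisfies scale-free GDP. In particular, with $\sigma=C\sqrt{l/(2\rho)}$ it is $\rho$-zCDP for all changes of norm at most $C$.

*Proof.* Let $\psi^{(j)}$ be the gradient of $\|\cdot\|_\lambda$ at $z^{(j)}$. Almost surely it is a signed permutation of $(\lambda_1,\dots,\lambda_m)$. The variable in Lemma 2 is
$$\frac1\sigma\sum_{j=1}^l\sum_{i=1}^d v_i\,\zeta_{ji},\qquad \zeta_{ji}=\xi_j(i)\,\psi^{(j)}_{h_j(i)}.$$
Given the noise, the $\zeta_{ji}$ are independent and uniform on $\{\pm\lambda_1,\dots,\pm\lambda_m\}$. This is the law of a conditional expectation of $G$, so Jensen's inequality gives $\zeta_{ji}\le_{cx}G$. The sum is therefore dominated in convex order by a centered Gaussian of variance $l\|v\|^2/\sigma^2=\mu^2$. Apply Lemma 2. $\square$

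With a new sketch in each round, Theorem 2 applies conditionally on the past. By adaptive composition, $T$ rounds are $T\rho$-zCDP and $\sqrt{2T\rho}$-GDP.

## 5 Noise Analysis of SortedSketch

Let $z$ be sorted-$\ell_1$ noise and $\nu_m=\mathbb Ez_1^2$. Put $a_i=\mathbb E|z|_{(i)}=\sum_{k=i}^m1/\Lambda(k)$. The exponential representation gives
$$m\nu_m=\sum_{i=1}^ma_i^2+\sum_{k=1}^m\frac{k}{\Lambda(k)^2}.\tag{2}$$
We bound the two sums in turn. Note that $q'=-1/\Lambda$ and that $\Lambda$ is positive and concave. Since $q$ decreases, the averages $H_k=\Lambda(k)/k$ satisfy
$$H_k\ge q(k)\ge0,\qquad H_k\ge H_m=\sqrt{2/\pi}\qquad(1\le k\le m).\tag{3}$$

**Step 1. Bound the means of the ordered magnitudes.**

**Lemma 3.** $\sum_ia_i^2\le m+1$.

*Proof.* The function $1/\Lambda$ is convex, so for $k\le m$,
$$\lambda_k-\lambda_{k+1}=\int_{k-1}^k\int_x^{x+1}\frac{dy\,dx}{\Lambda(y)}\ge\frac1{\Lambda(k)}.$$
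Summing and using $\lambda_{m+1}=-\lambda_m$ gives $a_i\le\lambda_i+\lambda_m$. Exchanging the order of summation gives $\sum_i\lambda_ia_i=m$ and $\sum_ia_i=\sum_k1/H_k\le m/H_m$.

The function $q$ is convex on $(0,m]$ and $q(m)=0$. Hence $q(m-s)\le q(m-ms)/m$ for $0\le s<1$, and integration gives $\lambda_m\le H_m/m$. Therefore
$$\sum_ia_i^2\le\sum_ia_i(\lambda_i+\lambda_m)\le m+1.\qquad\square$$

**Step 2. Bound their variances.**

**Lemma 4.** $\sum_kk/\Lambda(k)^2\le(1+\pi/2)\big(2+\tfrac12\log(1+2\log m)\big)$.

*Proof.* We have $H_k=(m/k)\sqrt{2/\pi}\,e^{-q(k)^2/2}$. By (3) and $\log y\le y-1$,
$$1+2\log(m/k)=1+q(k)^2+\log(\pi H_k^2/2)\le(1+\pi/2)H_k^2 .$$
Thus $k/\Lambda(k)^2\le(1+\pi/2)/w(k)$, where $w(x)=x(1+2\log(m/x))$.

The function $w$ is positive and concave on $[1,m]$, so $1/w$ is convex. For $1<k<m$, the value $1/w(k)$ is at most the integral of $1/w$ over $[k-\frac12,k+\frac12]$. The two end values are at most $1$ each. Finally, $\int_1^mdx/w(x)=\frac12\log(1+2\log m)$. $\square$

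**Step 3. The accuracy of SortedSketch.**

**Theorem 3.** With the mean decoder, SortedSketch has
$$\mathrm{NR}=\nu_m\le1+\frac{7+2\log(1+2\log m)}{m}.$$
For the median decoder, fix the sketch, a coordinate, and the gradients of $N$ clients whose messages are averaged. The estimates of that coordinate under sorted-$\ell_1$ noise and under DPSFL's Gaussian noise can be coupled with mean squared difference at most $l\sigma^2(\nu_m-1)/N$.

*Proof.* Each coordinate of $BZ$ averages $l$ independent centered terms of variance $\sigma^2\nu_m$. Hence $\mathrm{NR}=\nu_m$, and the bound follows from (2) and Lemmas 3 and 4.

For the coupling, let $\psi$ be the gradient of $\|\cdot\|_\lambda$ at $z$. Given $z$, draw $G$ from the standard normal law restricted to the interval whose conditional mean is $\psi_1$. By symmetry this interval is uniformly distributed, so $G$ is standard normal. Moreover,
$$\mathbb E[z_1G]=\mathbb E[z_1\psi_1]=\frac1m\sum_i\lambda_ia_i=1,$$
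so $\mathbb E(z_1-G)^2=\nu_m-1$.

The decoder reads one counter per row. Couple the noise in these counters independently across rows and clients. The claim follows because the median is $1$-Lipschitz in the Euclidean norm. $\square$

## 6 SphericalSketch: The Optimal Noise Overhead

### 6.1 The Mechanism

SphericalSketch uses a matrix $A$ with independent standard normal entries and the decoder $B=A^\top/M$. The noise is independent of $A$, with density proportional to $e^{-\mu\|z\|}$ on $\mathbb R^M$.

**Theorem 4.** For all $d,M\ge1$, SphericalSketch satisfies scale-free GDP and has $\mathrm{NR}=1+1/M$.

*Proof.* For a unit vector $v$, the variable $\mu\langle Z/\|Z\|,Av\rangle$ is exactly $\mathcal N(0,\mu^2)$, so Lemma 2 applies. The radius $\|Z\|$ is Gamma distributed with shape $M$ and rate $\mu$. Hence
$$\mathbb E\|BZ\|^2=\frac d{M^2}\,\mathbb E\|Z\|^2=\frac{d(M+1)}{M\mu^2}.\qquad\square$$

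For example, a public Gaussian vector $a$, together with $\langle a,g\rangle$ plus Laplace noise of scale $1/\mu$, is at least as private as the Gaussian mechanism. With Gaussian noise of any fixed variance, (1) shows that this release has no finite zCDP parameter.

### 6.2 The Lower Bound

We now consider an arbitrary noisy linear sketch. Rescale the inputs and the noise so that $\mu=1$ and $C=\sqrt{2\rho}$, and smooth the noise as in Section 4.1. Let $p$ be its density given $\omega$, and define
$$\psi=-\nabla\log p(Z),\qquad V=A^\top\psi,\qquad U=\|V\|/\sqrt d,\qquad\beta=\mathbb E(U^2-1)_+ .$$

**Step 1. Privacy nearly bounds the score.**

**Lemma 5.** Let $d\ge4$.

1. Scale-free zCDP implies $\mathbb EU^2\le1$ and $\beta\le2/\sqrt d$.
2. Fix $\rho$. Among $\rho$-zCDP sketches whose noise is log-concave given the seed, $\beta\to0$ uniformly as $d\to\infty$.

*Proof.* Suppose that, for some constants $b,c$,
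$$\mathbb Ee^{\langle\theta,V\rangle}\le c\,e^{b\|\theta\|^2/2}\qquad\text{for all }\theta\in\mathbb R^d.\tag{4}$$
Averaging over $\theta\sim\mathcal N(0,(u/b)I_d)$ gives $\mathbb Ee^{u\|V\|^2/(2b)}\le c(1-u)^{-d/2}$ for $0<u<1$. Take $u=d^{-1/2}\le1/2$ and use $-\log(1-u)\le u+u^2$. This gives
$$\mathbb E\exp\Big(\frac{\sqrt d}2\Big(\frac{U^2}b-1\Big)\Big)\le c\,e^{1/2}.$$
Since $y_+\le e^{y-1}$, we obtain
$$\mathbb E(U^2-b)_+\le2bc/\sqrt d.\tag{5}$$

For part 1, the guarantee for inputs $\theta/\alpha$ and $0$ gives
$$\mathbb E\Big[\Big(\frac{p(Z-A\theta/\alpha)}{p(Z)}\Big)^\alpha\Big]\le e^{\|\theta\|^2/2}.$$
As $\alpha\to\infty$, Fatou's lemma yields (4) with $b=c=1$. Expanding (4) at $\theta=0$ gives $\mathbb E[VV^\top]\preceq I_d$, and (5) bounds $\beta$.

For part 2, log-concavity gives $\log p(Z)-\log p(Z+Av)\ge\langle V,v\rangle$. Write any $\theta\ne0$ as $(\alpha-1)v$ with $\|v\|=C$. Then
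$$\mathbb Ee^{\langle\theta,V\rangle}\le e^{(\alpha-1)D_\alpha(P_v\|P_0)}\le e^{\|\theta\|^2/2+C\|\theta\|/2}.$$
For every $\gamma>0$, this implies (4) with $b=1+\gamma$ and $c=e^{C^2/(8\gamma)}$. By (5), $\beta\le\gamma+2bc/\sqrt d$. Let $d\to\infty$ and then $\gamma\to0$. $\square$

**Step 2. Whiten the noise and integrate by parts.**

Define
$$x=\Sigma^{-1/2}Z,\qquad Q=\frac1d\,\Sigma^{-1/2}AA^\top\Sigma^{-1/2},\qquad t=\sqrt{\operatorname{tr}Q},$$
$$r=\|x\|,\qquad X=\sqrt{x^\top Qx},\qquad Y=\langle Qx,\Sigma^{1/2}\psi\rangle/X,$$
with $Y=0$ when $X=0$. Then
$$\mathbb E_\omega r^2=M,\qquad\mathbb E_\omega X^2=t^2,\qquad X\le tr,\qquad|Y|\le U,$$
where the last inequality is Cauchy–Schwarz for the form $Q$. Since $dt^2=\operatorname{tr}J$, Lemma 1 reads
$$\mathrm{NR}\ge1/\mathbb Et^2.\tag{6}$$

The negative log-density of $x$ has gradient $\Sigma^{1/2}\psi$. For a bounded Lipschitz function $f$ of $x$, integration by parts against the vector field $f(x)Qx$ gives
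$$\mathbb E_\omega[fXY]=\mathbb E_\omega\big[t^2f+\langle\nabla f,Qx\rangle\big].\tag{7}$$
To justify this, write the smoothed noise as $Z=Z_0+s'\Gamma$ with $\Gamma$ standard normal. Then $\psi=\mathbb E_\omega[\Gamma/s'\mid Z]$, and (7) is Gaussian integration by parts in $\Gamma$.

Taking $f=1$ gives
$$\mathbb E_\omega[XY]=t^2,\qquad\mathbb E_\omega(X-Y)^2=\mathbb E_\omega Y^2-t^2.\tag{8}$$
In particular, $\mathbb Et^2\le\mathbb EU^2\le1+\beta$. Finally, $r\|Qx\|\ge X^2$, so wherever $X>0$,
$$\langle\nabla r,Qx\rangle=\frac{X^2}r,\qquad\langle\nabla X,Qx\rangle=\frac{\|Qx\|^2}X\ge\frac{X^3}{r^2}.\tag{9}$$

**Step 3. A refined Cramér–Rao inequality.**

**Lemma 6.** If $\beta\le1$, then $\mathbb Et^2\le\frac M{M+1}+3\beta^{1/4}$.

*Proof.* Fix a seed with $t>0$. Put $R=X/t$, so that $R\le r$ and $\mathbb E_\omega R^2=1$. Consider
$$f_0=\frac{Rr^2}{R^2+r^2}.$$
As a function of $(R,r)$, it is homogeneous of degree one and has bounded partial derivatives, so it is Lipschitz in $x$. Also
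$$\partial_Rf_0=\frac{r^2(r^2-R^2)}{(R^2+r^2)^2}\ge0.$$
By (9) and Euler's identity,
$$\langle\nabla f_0,Qx\rangle\ge\frac{X^2}{r^2}\big(R\,\partial_Rf_0+r\,\partial_rf_0\big)=t^2\frac{R^2}{r^2}f_0=t^2(R-f_0).$$

For $K>0$, apply (7) to $f=\min(f_0,K)$. The integrand on its right side is at least $t^2\min(R,K)$ almost everywhere. Put $\Delta=(U-1)_+$, so that $Y\le1+\Delta$. Dividing by $t$, we obtain
$$t\,\mathbb E_\omega\min(R,K)\le\mathbb E_\omega[fRY]\le\mathbb E_\omega\frac{R^2r^2}{R^2+r^2}+K\,\mathbb E_\omega[R\Delta].$$
The map $(y,y')\mapsto yy'/(y+y')$ is concave on the positive quadrant. By Jensen's inequality, the first term on the right is at most $M/(M+1)$. Using $R-\min(R,K)\le R^2/(4K)$ and Cauchy–Schwarz,
$$\mathbb E_\omega X\le\frac M{M+1}+K(\mathbb E_\omega\Delta^2)^{1/2}+\frac t{4K}.$$
This also holds when $t=0$.

By (8), $t^2\le\mathbb E_\omega X+t(\mathbb E_\omega\Delta^2)^{1/2}$. Average over the seed, using $\mathbb E\Delta^2\le\beta$ and $\mathbb Et^2\le2$:
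$$\mathbb Et^2\le\frac M{M+1}+(K+\sqrt2)\sqrt\beta+\frac{\sqrt2}{4K}.$$
Take $K=\beta^{-1/4}$, or let $K\to\infty$ if $\beta=0$. $\square$

The proof uses no privacy assumption. Taking $d=M$ and $A=(\sqrt M/L)I$ shows that every density on $\mathbb R^M$ with an $L$-Lipschitz logarithm satisfies
$$\operatorname{tr}\Sigma^{-1}\le\frac M{M+1}L^2 .$$
The spherical Laplace law attains equality. The Cramér–Rao inequality gives only $L^2$.

**Step 4. Allow the number of counters to grow.**

The error term in Lemma 6 can exceed $1/M$ when $M$ is large. A test function truncated more tightly handles this case.

**Lemma 7.** Along any sequence of scale-free zCDP sketches with $M\to\infty$ and $d/M\to\infty$, we have $1-\mathbb Et^2\ge(1-o(1))/M$.

*Proof.* Put $D=1-\mathbb Et^2\ge0$. We may assume $D\le1/M$. Let $\kappa=M^{-1}+d^{-1/2}$, so that $\kappa\sqrt M\to0$.

By (8) and Lemma 5, $\mathbb E(X-Y)^2\le D$ and $0\le1-\mathbb EY^2\le D$. Consequently,
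$$\mathbb E|Y^2-1|\le2\beta+D=O(\kappa),\qquad\mathbb E|t^2-1|\le\mathbb E|Y^2-1|+D=O(\kappa).\tag{10}$$

We next claim that, pointwise,
$$(1+X)|Y-1|\le4|Y^2-1|+4(X-Y)^2 .$$
If $Y\ge0$, the left side is at most $|Y^2-1|+|X-Y||Y-1|$, and $(Y-1)^2\le|Y^2-1|$. If $Y<0$, it is at most $(1+X-Y)^2\le2+2(X-Y)^2$, and $1\le|Y^2-1|+(X-Y)^2$. This proves the claim, and hence
$$\mathbb E\big[(1+X)|Y-1|\big]=O(\kappa).\tag{11}$$

Choose $\eta=M^{-1/2}(\kappa\sqrt M)^{-1/2}$. Then $\eta\le M^{-1/4}$, $\eta\sqrt M\to\infty$ and $\eta\kappa=o(1/M)$. Since $\mathbb E|X-1|\le\sqrt D+O(\kappa)=O(M^{-1/2})$, the event $\mathcal G=\{|X-1|<\eta\}$ has probability $1-o(1)$.

Let $f=\max(-\eta,\min(X-1,\eta))$. By (7), (9) and Cauchy–Schwarz,
$$\mathbb E[f(XY-t^2)]\ge\mathbb E\Big[\mathbf 1_{\mathcal G}\frac{X^3}{r^2}\Big]\ge(1-\eta)^3\frac{\Pr[\mathcal G]^2}{\mathbb Er^2}=\frac{1-o(1)}M.\tag{12}$$

For an upper bound, write $I=\mathbb E[f(X-Y)]$ and use the identity
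$$XY-t^2=(X-Y)+(1+X)(Y-1)+(1-t^2).$$
By (10), (11) and $|f|\le\eta$, the left side of (12) is $I+O(\eta\kappa)$. Also $f^2\le f\cdot(X-1)$, so $\mathbb Ef^2\le I+O(\eta\kappa)$. Therefore
$$2I\le\mathbb Ef^2+\mathbb E(X-Y)^2\le I+D+O(\eta\kappa).$$
Thus $I\le D+o(1/M)$, and (12) completes the proof. $\square$

**Step 5. The optimality of SphericalSketch.**

**Theorem 5.**

1. Every sequence of noisy linear sketches with scale-free zCDP and $d/M\to\infty$ satisfies
$$\mathrm{NR}\ge1+\frac{1-o(1)}M .$$
2. Fix $M$ and $\rho$, and let $d\to\infty$. Every sequence of $\rho$-zCDP noisy linear sketches whose noise is log-concave given the seed satisfies $\mathrm{NR}\ge1+1/M-o(1)$.

SphericalSketch belongs to both classes and has $\mathrm{NR}=1+1/M$.

*Proof.* Suppose $M$ is fixed. In either part, Lemma 5 gives $\beta\to0$, and Lemma 6 with (6) gives $\mathrm{NR}\ge(M+1)/M-o(1)$.

If $M\to\infty$ in part 1, then (6) gives $\mathrm{NR}\ge1+(1-\mathbb Et^2)$, and Lemma 7 applies. Every subsequence has a further subsequence on which $M$ is constant or tends to infinity, so part 1 follows. The last statement is Theorem 4. $\square$

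## 7 Numerical Comparison

Table 1 evaluates our formulas at sketch sizes used in the DPSFL experiments, with $l=5$ and $d=7\times10^6$. These are computed bounds; we ran no training experiments.

**Table 1.** Noise ratio under $\rho$-zCDP for whole-gradient changes, with a fresh sketch and $M=lm$ counters.

| $m$ | Any linear sketch with Gaussian noise | SortedSketch | SphericalSketch |
|---|---|---|---|
| 500,000 | $\ge2.8$ | $\le1.000028$ | $1.0000004$ |
| 200,000 | $\ge7$ | $\le1.000068$ | $1.000001$ |
| 80,000 | $\ge17.5$ | $\le1.00017$ | $1.0000025$ |

SphericalSketch needs a dense matrix. SortedSketch encodes in $O(l(d+m))$ operations, as DPSFL does, and is the practical choice at these sizes.

## 8 Conclusion

When a gradient is clipped before a public linear sketch, zCDP with Gaussian noise costs the full compression ratio in noise variance. With a fresh sketch and noise matched to it, all guarantees of the Gaussian mechanism hold at almost the Gaussian variance. Among linear sketches with additive noise and unbiased linear decoding, the optimal overhead under a scale-free guarantee is $(1+o(1))/M$ as $d/M\to\infty$.

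We have not determined the optimal overhead for the count sketch itself, or for noise that is not log-concave under ordinary zCDP. Our guarantees also do not cover a reused sketch or hash functions of limited independence.
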